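# Sensitivity Determines the Cost of Active Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent holding an inaccurate model of a Markov decision process (MDP) can correct it by testing state/action pairs in the real environment. Active reinforcement learning proposes to test the pairs to which the optimal policy is sensitive. Sensitivity, however, is measured one pair at a time, while all pairs may be wrong at once. We prove that it nevertheless determines the cost of learning. If at most $s$ pairs are sensitive in each MDP within a constant multiple of the model's error bars, then a deterministic polynomial-time algorithm finds an exactly optimal policy with at most $24s$ tests. Conversely, no correct algorithm can skip a sensitive pair. Both transitions and rewards may be wrong, and the constants do not depend on the size of the MDP, its discount factor or its action gaps. We also show that the linear bound is false if the error bars are not widened.

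## 1. Introduction

A model written by an expert is rarely accurate enough to be trusted, and checking all of it is rarely affordable. Epshteyn, Vogel and DeJong (2008) proposed a way to decide what to check. Their method, active reinforcement learning, perturbs one state/action pair at a time, measures how far it can move before the optimal policy changes, and tests the most sensitive pairs first. It worked well in their experiments. Their theorems concern the computation of the sensitivities in acyclic MDPs, and leave open the premise of the method: if few pairs are sensitive, are few tests enough?

There are reasons to doubt it. Consider a delivery robot choosing between two long routes. An error in one road segment may be unable to change the choice, although errors in all of them can. Sensitivity must therefore be examined in the MDPs near the model as well as in the model itself. But different pairs are sensitive in different nearby MDPs, and the agent does not know which one it inhabits. Each test may expose a new set of pairs that matter. When transitions are wrong, the errors also interact nonlinearly, over arbitrarily long horizons.

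In this work, we show that the premise is correct. Let $\mathcal U$ be a set of MDPs lying within given error bars of the model. Let $\mathrm{sens}(\mathcal U)$ be the largest number of individually sensitive pairs in any one of them. Let $\mathrm{opt}(\mathcal U)$ be the worst-case number of tests used by the best adaptive procedure. We prove that

$$\mathrm{sens}(\mathcal U)\;\le\;\mathrm{opt}(\mathcal U)\;\le\;24\,\mathrm{sens}(\mathcal U+Z),$$

where $Z$ shifts each reward by at most 24 times the error bar of its pair. The upper bound is attained in polynomial time.

The proof has two parts. A linear program assigns each pair an index, and testing by these indices costs at most six times as much as any set of pairs outside which the true optimal policy tolerates *simultaneous* errors. A random walk then shows that such a set exists with at most four times as many pairs as can be *individually* sensitive. We also treat inexact tests and unknown error bars, and we show that neither the widening nor the adaptivity can be dropped.

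## 2. Related Work

Bounded-parameter MDPs (Givan et al., 2000) attach error bars to a model, but do not provide for tests. Jiang (2018) bounds the number of real trajectories needed when few pairs are wrong, under further conditions on the model. Feng et al. (2019) use a nearby model to eliminate actions before sampling. Regan and Boutilier (2009) choose reward queries by minimax regret and evaluate their rules empirically. None of these works shows that its queries are within a constant factor of what each given model requires.

Optimization under explorable uncertainty compares an algorithm with the cheapest set of queries that certifies a solution. For comparing sums of uncertain numbers, the best ratio grows linearly with the number of terms (Erlebach et al., 2016). Megow and Schlöter (2023) obtain a polylogarithmic ratio when the numbers are random and suitably balanced. Bennouna et al. (2025) characterize the non-adaptive query sets that determine the solution of a linear program. These results concern an uncertain linear objective. Uncertain transitions change the constraint matrix of the MDP's linear program.

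Our question has a well-known counterpart for Boolean functions. By the theorem of Huang (2019), decision tree depth is bounded by a polynomial in sensitivity, and the bound cannot be linear (Rubinstein, 1995). Our proof does not use this theorem. It obtains a linear bound from convexity.

We borrow three techniques. The payment scheme of Section 4 is that of Bar-Yehuda and Even (1981), as applied to fractional hitting sets of certificates by Cicalese and Laber (2011). The program of Section 5 combines a bound in the style of Meilijson and Nádas (1979) with affine decision rules (Ben-Tal et al., 2004). Random walks that preserve the constraints they make tight are familiar from discrepancy theory (Lovett & Meka, 2015).

## 3. Preliminaries

Fix a finite state set $S$, a discount factor $\alpha\in(0,1)$, and a finite set $X$ of state/action pairs with at least one pair per state. The state of pair $x$ is $s_x$. An MDP $M$ assigns to each pair a *row* $M_x=(R_x,T_x)$, consisting of a reward and a vector of transition probabilities of total mass at most one. The missing mass ends the process. We write

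$$M_x[V]=R_x+\alpha T_x\cdot V,\qquad \|M_x\|=|R_x|+\alpha\|T_x\|_1 .$$

For any row or difference of rows $m$,

$$|m[V]|\le \|m\|\max(1,\|V\|_\infty).\tag{1}$$

For $z\in\mathbb R^X$, the MDP $M+z$ is obtained by adding $z_x$ to each reward $R_x$.

A deterministic policy $\pi$ is *optimal* if it is optimal from every state. Equivalently, all of its *gaps* $V^\pi(s_x)-M_x[V^\pi]$ are nonnegative. For fixed $\pi$, the values and gaps in $M+z$ are affine functions of $z$. We use two more consequences of the Bellman equation.

*Boundedness.* If $\|V\|_\infty\le b$ implies $|M_x[V]|\le b$ for all $x$, then the optimal values of $M$ lie in $[-b,b]$.

*Transfer.* Let $V$ be the optimal value function of $M$, let $M'$ be another MDP, and put $z_x=M_x[V]-M'_x[V]$. Then $M'+z$ has the same optimal values and optimal policies as $M$, because all backups of $V$ agree.

The agent is given a model $\hat\theta$ and *error bars* $w_x\ge0$. The true MDP $\theta$ satisfies

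$$\|\theta_x-\hat\theta_x\|\le w_x,\qquad \|\theta_x\|\le1,\qquad\|\hat\theta_x\|\le 1.\tag{2}$$

The last two conditions fix the scale. They hold if rewards are at most $1-\alpha$ in absolute value, and they keep values in $[-1,1]$. On this scale a transition error of size $w_x$ changes a backup by at most $w_x$, as does a reward error of that size.

A *test* of $x$ reveals $\theta_x$ at a known cost $c_x>0$. As in Epshteyn et al. (2008), any pair can be tested at any time. For a vector such as $c$, we write $c(K)=\sum_{x\in K}c_x$. The counts in Section 1 correspond to unit costs.

Let $\mathcal W$ be a set of MDPs. A pair $x$ is *sensitive* in $M\in\mathcal W$ if no single policy is optimal in all members of $\mathcal W$ that agree with $M$ outside $x$. If $M$ has a unique optimal policy, this says that changing row $x$ alone can make that policy suboptimal. Let $\mathrm{sens}(\mathcal W)$ be the maximum, over $M\in\mathcal W$, of the total cost of the pairs sensitive in $M$. Let $\mathrm{opt}(\mathcal W)$ be the least worst-case cost of a deterministic procedure that returns an optimal policy for every $M\in\mathcal W$. Finally, put

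$$Z=\{z\in\mathbb R^X:\ |z_x|\le 24w_x\text{ for all }x\}.$$

We also need a notion that accounts for simultaneous errors. A set $K\subseteq X$ is a *certificate* if some policy is optimal in $\theta+z$ for every $z$ with

$$z_x=0\ \ (x\in K),\qquad |z_x|\le 12w_x\ \ (x\notin K).$$

Certificates depend on $\theta$, so the agent does not know them. A certificate remains one when error bars are reduced.

## 4. Testing Algorithm

In this section we describe the algorithm, leaving the computation of its indices to Section 5.

The algorithm discards a fraction of each row, according to how much the row is doubted. From the current model and error bars it forms

$$t_x=\min(1,w_x),\qquad B_x=(1-t_x)\hat\theta_x,\qquad W_x=2t_x .$$

We call $B$ the *base* MDP. By (2),

$$\|B_x\|\le 1-t_x,\qquad \|\theta_x-B_x\|\le W_x.\tag{3}$$

In $B$, pair $x$ ends the process with probability at least $t_x$. Reward shifts of order $t_x$ therefore cannot accumulate over time, which is what removes the discount factor from our bounds.

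Each pair receives an index $q_x\ge0$, which is zero if $w_x=0$. Each pair also has an account $p_x$. Accounts grow in proportion to the indices, and a pair is tested when its account can pay for the test.

1. Set $p_x=0$ for all $x$.
2. Form $B$ and $W$. Compute the indices $q$ and the occupancy vector $d$ of Section 5.
3. If $q=0$, return a policy that chooses, in each state, a pair with $d_x>0$.
4. Otherwise let $\eta=\min\{(c_x-p_x)/q_x: q_x>0\}$, and add $\eta q_x$ to every $p_x$.
5. Test one pair $x$ attaining this minimum. Set $\hat\theta_x\leftarrow\theta_x$ and $w_x\leftarrow0$, and go to step 2.

Step 5 preserves (2).

## 5. Sensitivity of a Model

Fix a round of the algorithm. Let $R$ and $T$ denote the rewards and transitions of $B$, and let $Y=\{y\in X:W_y>0\}$. Define the linear map $L:\mathbb R^S\to\mathbb R^X$ by

$$(Lu)_x=u(s_x)-\alpha T_x\cdot u.$$

Write $\mathbf 1$ for the all-ones vector on $S$, and $\delta_y$ for the unit vector of pair $y$.

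We look for an affine function $v+\sum_y z_yu^y$ that bounds the optimal values of $B+z$ from above whenever $|z|\le W$. With $E^y=\delta_y-Lu^y$, this leads to the linear program

$$\min_{v,\,(u^y)_{y\in Y}}\ \mathbf 1\cdot v\quad\text{s.t.}\quad (Lv)_x\ge R_x+\sum_{y\in Y}W_y|E^y_x|\quad\text{for all }x.\tag{P}$$

Its dual, in variables $d,g^y\in\mathbb R^X$, is

$$\max\ R\cdot d+\sum_{y\in Y}W_y\,g^y_y\quad\text{s.t.}\quad d\ge0,\quad L^\top d=\mathbf 1,\quad L^\top g^y=0,\quad |g^y|\le d.\tag{D}$$

Both programs are feasible. In (P), take $u^y=0$ and a large constant $v$. In (D), take $g^y=0$ and the discounted occupancy vector of any policy, summed over starting states. Fix optimal solutions of both, and for $y\in Y$ define

$$h_y=\sum_x d_x|E^y_x|,\qquad q_y=W_yh_y .$$

Set $q_x=0$ outside $Y$, and let $Q=q(X)$. The index $q_y$ measures how far the dependence of the optimal values on reward $y$ is from being affine. A reward that changes payoffs but never changes decisions contributes only an affine term.

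**Lemma 5.1.** *We have $\mathbf 1\cdot v=R\cdot d+Q$. Moreover, for all $x,y\in Y$,*

$$g^y_y=h_y,\qquad |g^y_x|\le h_x,\qquad |d_y-\mathbf 1\cdot u^y|\le h_y .$$

*Proof.* Since $L^\top g^y=0$, we have $g^y_x=g^y\cdot E^x$. Together with $|g^y|\le d$, this gives $|g^y_x|\le h_x$. Likewise $d\cdot E^y=d_y-\mathbf 1\cdot u^y$, which gives the last inequality. By feasibility and strong duality,

$$\mathbf 1\cdot v=d\cdot Lv\ \ge\ R\cdot d+\sum_yW_yh_y\ \ge\ R\cdot d+\sum_yW_yg^y_y=\mathbf 1\cdot v .$$

Equality holds throughout, which proves the two identities. □

**Lemma 5.2.** *Let $|z|\le W$, let $V$ be the optimal value function of $B+z$, and let $\Delta=LV-R-z\ge0$ be its gaps. Then*

$$d\cdot\Delta\le Q+\sum_{y\in Y}h_y|z_y| .$$

*If $Q=0$, the policy returned in step 3 is optimal in every such $B+z$, and also in $\theta$.*

*Proof.* Put $\bar V=v+\sum_yz_yu^y$. The constraints of (P) give

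$$(L\bar V)_x=(Lv)_x+z_x-\sum_yz_yE^y_x\ge R_x+z_x .$$

Thus $\bar V$ dominates its own Bellman backup in $B+z$, so $\bar V\ge V$. By Lemma 5.1,

$$d\cdot\Delta=\mathbf 1\cdot V-d\cdot(R+z)\le Q+\sum_yz_y(\mathbf 1\cdot u^y-d_y)\le Q+\sum_yh_y|z_y| .$$

If $Q=0$, then every $h_y$ is zero, so every pair with $d_x>0$ has zero gap. Each state has such a pair because $L^\top d=\mathbf 1$ and $d\ge0$. Finally, by transfer, (1) and (3), the MDP $\theta$ has the same optimal policies as $B+z$ for some $|z|\le W$. □

The next lemma shows that the indices, although computed without knowledge of $\theta$, place a fixed share of their mass on every certificate.

**Lemma 5.3.** *Every certificate $K$ satisfies $Q\le 6\,q(K)$.*

*Proof.* Pairs outside $Y$ have zero error bars, so we may assume $K\subseteq Y$. Let $J=Y\setminus K$, and let $\pi$ be the policy in the definition of the certificate. For $z$ supported on $J$ with $|z|\le2W$, let $M^z$ be the MDP that agrees with $\theta$ on $K$ and with $B+z$ elsewhere. Let $V^z$ be its optimal value function.

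*The policy $\pi$ is optimal in every $M^z$.* Suppose $\|V\|_\infty\le4$. Then $|M^z_x[V]|\le4$ on $K$, and outside $K$ we have $|M^z_x[V]|\le4(1-t_x)+4t_x=4$. Boundedness gives $\|V^z\|_\infty\le4$. In the same way $\|V^0\|_\infty\le1$.

The difference $M^z_x[V^z]-\theta_x[V^z]$ vanishes on $K$. Elsewhere, by (1) and (3), its absolute value is at most $4W_x+2W_x\le12w_x$. By transfer and the definition of a certificate, $\pi$ is optimal in $M^z$. Since the transitions of $M^z$ do not depend on $z$, it follows that $V^z$ is affine in $z$.

*Bounds on slopes.* Define the affine functions

$$\zeta_x(z)=M^z_x[V^z]-B_x[V^z],\qquad \Delta(z)=LV^z-R-\zeta(z).$$

The entries of $\Delta(z)$ are the gaps in $M^z$, so they are nonnegative. We have $\zeta_x=0$ outside $Y$ and $\zeta_x=z_x$ on $J$. On $K$, (1) and (3) give $|\zeta_x(z)|\le4W_x$ and $|\zeta_x(0)|\le W_x$. Write $\partial_y$ for the derivative in $z_y$. Evaluating each affine function at its extreme corner of the box yields

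$$2\sum_{y\in J}W_y|\partial_y\Delta_x|\le\Delta_x(0)\qquad(x\in X),\tag{4}$$

$$2\sum_{y\in J}W_y|\partial_y\zeta_x|\le4W_x-|\zeta_x(0)|\qquad(x\in K).\tag{5}$$

*Comparison with the program.* Let $y\in J$. Using $|g^y|\le d$, then $L^\top g^y=0$, and then Lemma 5.1,

$$\sum_xd_x|\partial_y\Delta_x|\ \ge\ -g^y\cdot\partial_y\Delta\ =\ g^y\cdot\partial_y\zeta\ \ge\ h_y-\sum_{x\in K}h_x|\partial_y\zeta_x| .$$

Multiply by $2W_y$ and sum over $J$. By (4) and (5),

$$d\cdot\Delta(0)\ \ge\ 2q(J)-4q(K)+\sum_{x\in K}h_x|\zeta_x(0)| .$$

By transfer, $V^0$ is the optimal value function of $B+\zeta(0)$. The vector $\zeta(0)$ is supported on $K$ and bounded by $W$, so Lemma 5.2 gives

$$d\cdot\Delta(0)\ \le\ Q+\sum_{x\in K}h_x|\zeta_x(0)| .$$

Hence $2q(J)-4q(K)\le Q$. Substituting $q(J)=Q-q(K)$ finishes the proof. □

## 6. Correctness and Complexity

We first compare the algorithm with an agent that knows $\theta$ in advance and pays only for its cheapest certificate.

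**Theorem 6.1.** *Under (2), the algorithm returns an optimal policy of $\theta$, and its total cost is at most $6\,c(K)$ for every certificate $K$. On rational data it runs in polynomial time.*

*Proof.* A tested pair has index zero in all later rounds, so there are at most $|X|$ tests. The returned policy is optimal by Lemma 5.2.

Let $\eta_i$ and $q^i$ be the step length and the indices in round $i$. A tested pair has a full account, and no account ever exceeds its cost. Since $K$ is a certificate in every round, Lemma 5.3 gives

$$\text{total cost}\ \le\ p(X)=\sum_i\eta_i\,q^i(X)\ \le\ 6\sum_i\eta_i\,q^i(K)=6\,p(K)\ \le\ 6\,c(K).$$

Each round solves linear programs of polynomial size, whose data come directly from the model, the error bars and the test results. The step lengths also have polynomial bit length. Indeed, if $x_j$ is the $j$th tested pair, they solve the nonsingular triangular system $\sum_{i\le j}\eta_iq^i_{x_j}=c_{x_j}$. □

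It remains to pass from individual errors to simultaneous ones. We perturb the rewards of $\theta$ by a random walk with mean zero. Each pair is moved at most once, and a pair that is moved becomes permanently sensitive with probability at least one half.

**Theorem 6.2.** *Every MDP $\theta$ has a certificate $K$ with $c(K)\le4\,\mathrm{sens}(\theta+Z)$.*

*Proof.* Put $r_x=24w_x$. Fix an optimal policy $\pi$ of $\theta$, and write its gaps in $\theta+z$ as

$$\Delta_j(z)=b_j+\sum_xe_{jx}z_x\qquad(j\in X),$$

where $b_j\ge0$. Start with $z=0$ and an empty set $F$ of *frozen* pairs. At any time let

$$N_j=\sum_{x\notin F}r_x|e_{jx}| .$$

If $N_j\le\Delta_j(z)$ for all $j$, stop. Otherwise, among the $j$ with $N_j>0$, choose one minimizing $\rho=\Delta_j(z)/N_j$. Let $G=\{x\notin F:r_xe_{jx}\ne0\}$. Draw a fair sign $\xi$, set

$$z_x=\xi\,\rho\,r_x\operatorname{sign}(e_{jx})\qquad(x\in G),$$

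add $G$ to $F$, and repeat.

Unfrozen coordinates of $z$ are zero. A step therefore changes each gap $\Delta_i$ by at most $\rho N_i$, which is at most $\Delta_i(z)$ by the choice of $j$. By induction all gaps stay nonnegative, so $\pi$ stays optimal and $0\le\rho<1$ in every step. Each $G$ is nonempty, so the walk stops within $|X|$ steps. From now on $z$ and $F$ denote the final values. Every step has mean zero, so $\mathbb E z=0$.

*Pairs frozen with $\xi=-1$ are sensitive.* Such a step makes $\Delta_j$ zero. It stays zero, because every coordinate that could still change it has been frozen. Let $x$ belong to this step's set $G$. Consider the segment obtained from the final $z$ by varying $z_x$ over $[-r_x,r_x]$. Since $\rho<1$, the point $z$ is interior to this segment.

Suppose that one policy were optimal along the whole segment. At each state, the optimal value minus the value of $\pi$ would then be affine and nonnegative on the segment, and zero at an interior point. It would vanish identically, so $\pi$ would be optimal along the segment. This is impossible, since $e_{jx}\neq0$ and so $\Delta_j$ changes sign at $z$. Thus $x$ is sensitive in $\theta+z$, as a member of $\theta+Z$.

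Each $G$ is determined before its sign is drawn. The pairs frozen with $\xi=-1$ therefore have expected total cost $\frac12\mathbb E\,c(F)$, and so

$$\mathbb E\,c(F)\le2\,\mathrm{sens}(\theta+Z).$$

*Pairs that are usually frozen form a certificate.* Let $K=\{x:\Pr(x\in F)>\frac12\}$. Then $c(K)\le2\,\mathbb E\,c(F)\le4\,\mathrm{sens}(\theta+Z)$. Taking expectations in the stopping condition gives, for every $j$,

$$\sum_{x\notin K}12w_x|e_{jx}|\ \le\ \sum_x\Pr(x\notin F)\,r_x|e_{jx}|\ \le\ \mathbb E\,\Delta_j(z)=b_j .$$

No shift of at most $12w_x$ on the pairs outside $K$ can make a gap of $\pi$ negative. Hence $K$ is a certificate. □

Our main result follows.

**Theorem 6.3.** *For every $\theta$ satisfying (2), the algorithm finds an optimal policy at cost at most $24\,\mathrm{sens}(\theta+Z)$. Consequently, for every nonempty set $\mathcal U$ of MDPs satisfying (2),*

$$\mathrm{sens}(\mathcal U)\le\mathrm{opt}(\mathcal U)\le24\,\mathrm{sens}(\mathcal U+Z),$$

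*and the upper bound is attained in polynomial time.*

*Proof.* The first claim combines Theorems 6.1 and 6.2. Enlarging a set of MDPs preserves sensitivity, so $\mathrm{sens}(\theta+Z)\le\mathrm{sens}(\mathcal U+Z)$ for $\theta\in\mathcal U$.

For the lower bound, suppose that a correct procedure leaves $x$ untested on $M\in\mathcal U$. It then returns the same policy on all members of $\mathcal U$ that agree with $M$ outside $x$. So $x$ is not sensitive in $M$. □

The set $\mathcal U$ may encode further knowledge, such as the possible successors of each action. The algorithm meets the bound without being told this knowledge.

## 7. Inexact Tests and Unknown Error Bars

Real tests have finite precision. Suppose that each pair $x$ has a sequence of measurements. The $\ell$th costs $c_x(\ell)\ge1$ and returns a row of norm at most one within $w_x(\ell)$ of $\theta_x$, where $w_x=w_x(0)\ge w_x(1)\ge\cdots$. We modify step 5 so that it takes the next measurement, updates the row and its error bar, and opens an empty account for the following measurement.

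Call a vector of levels $(\ell_x)$ *sufficient* if some policy is optimal in $\theta+z$ whenever $|z_x|\le12w_x(\ell_x)$ for all $x$.

**Corollary 7.1.** *For every sufficient $(\ell_x)$, the modified algorithm returns an optimal policy at cost at most $6\sum_x\sum_{\ell=1}^{\ell_x}c_x(\ell)$.*

*Proof.* In each round, the pairs that have not reached level $\ell_x$ form a certificate for the current error bars. By Lemma 5.3, at least one sixth of each payment goes to the accounts of measurements in the stated sum. This bounds the total cost at all times. Since costs are at least one, the algorithm stops, and Lemma 5.2 applies. □

For example, the measurements may be empirical rows from doubling sample sizes. The corollary then holds on the event that all their confidence bounds are valid.

Epshteyn et al. (2008) did not ask the expert for error bars. Their agent replaces the rows it has tested and plans in the resulting *corrected model*. We can do the same, at a polylogarithmic price. Assume unit costs and rows of norm at most one, and let $\omega=\max_x\|\theta_x-\hat\theta_x\|>0$ be unknown.

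**Corollary 7.2.** *There is an adaptive order of tests, using no error bars, with the following property. Let $k$ be the size of the smallest certificate for the uniform error bars $2\omega$. After at most $6k\,(\log_2(4/\omega)+2)^2$ tests, and at all later times, the corrected model has the same optimal policies as $\theta$.*

*Proof.* Run separate copies $j=0,1,\dots$ of the algorithm with uniform error bars $2^{2-j}$. In stage $m$, continue copy $j$ until it stops or has made $\lfloor m/((j+1)(j+2))\rfloor$ tests. At most $m$ tests are made through stage $m$.

Let $j$ be the last copy whose error bar exceeds $\omega$. Its bar is at most $2\omega$, and $j<\log_2(4/\omega)$. By Theorem 6.1, it has made all its tests by stage $6k(j+1)(j+2)$. Let $B$, $W$ and $Y$ belong to its final round.

Both $\theta$ and every later corrected model agree with $B$ outside $Y$. On $Y$, their rows are at distance strictly less than $W_x$ from $B_x$. By transfer, each has the same optimal policies as $B+z$ for some $z$ in the relative interior of the box $|z|\le W$. By Lemma 5.2, one policy is optimal throughout this box, so the gaps are affine and nonnegative on it. A gap that vanishes at one relative interior point vanishes everywhere. All such points therefore have the same optimal policies. □

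## 8. Lower Bounds

We now show that two features of Theorem 6.3 are necessary. Both examples have unit costs and known transitions.

The first uses a theorem of Göös et al. (2018). For arbitrarily large $k$, there is a Boolean function $f$ of decision tree depth at least $k^2/\operatorname{polylog}k$ that is a disjunction of pairwise contradictory terms, each with at most $k$ literals. We triple its variables, a device due to Ben-David et al. (2017).

**Theorem 8.1.** *For arbitrarily large $k$, there is a box $\mathcal U$ of MDPs satisfying (2) with $\mathrm{sens}(\mathcal U)\le3k$ and $\mathrm{opt}(\mathcal U)\ge k^2/\operatorname{polylog}k$.*

*Proof.* Create three states for each variable of $f$, for $n$ states in all. State $i$ has one action, which ends the process with reward $z_i\in[-1,1]$. Its model reward is $0$ and its error bar is $1$. Each term defines a vector $\sigma\in\{0,\pm1\}^n$ by repeating the sign of each literal on its three states.

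Add a root state whose rows are known. Its default action has reward $0$ and moves to each state $i$ with probability $1/(4n)$. The action for term $\sigma$ has reward $-\alpha(\|\sigma\|_1-\frac12)/(4n)$ and moves to $i$ with probability $(1+\sigma_i)/(4n)$. All rows have norm at most one. The advantage of this action over the default is a positive multiple of

$$\sigma\cdot z-\|\sigma\|_1+\tfrac12 .$$

If $i$ is sensitive at $z$, then changing $z_i$ alone gives a nonnegative advantage to some term containing $i$. That term has $\sigma_lz_l\ge\frac12$ on all but at most one of its coordinates. Two terms have opposite signs on at least three coordinates, so at most one term has this property. Hence at most $3k$ pairs are sensitive.

On sign vectors $z$ whose three copies agree, the default action is uniquely optimal when $f$ is false and is suboptimal when $f$ is true. A testing procedure thus yields a decision tree for $f$ of no greater depth. □

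So $\mathcal U+Z$ cannot be replaced by $\mathcal U$ in Theorem 6.3. In this example no pair is sensitive at $z=0$, so it is also not enough to count sensitive pairs in the model alone.

The second example shows that the ranking must be revised as results arrive.

**Theorem 8.2.** *For every $m$, there is a set $\mathcal U$ satisfying (2) with $\mathrm{sens}(\mathcal U+Z)\le2$ on which every order of tests fixed in advance needs at least $m$ tests in the worst case.*

*Proof.* A hub state has one action, which ends the process with a reward $\beta\in[0,1]$. Its model reward is $0$ and its error bar is $1$. Each state $i=1,\dots,m$ has two actions. The first is known, and moves to the hub with reward $0$. The second ends the process with a reward within $\epsilon=\alpha/(200m)$ of its model value $\alpha i/(2m)$.

In $\mathcal U+Z$, these $m$ rewards range over disjoint intervals of radius $25\epsilon$. The $i$th can be sensitive only if its interval contains $\alpha$ times the hub's reward. So at most one of them is sensitive, in addition to the hub.

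Given a fixed order, let $j$ be the last of these $m$ pairs in it, and take $\beta=j/(2m)$. The two MDPs in which the $j$th reward is $\alpha j/(2m)\pm\epsilon$ have no common optimal policy. They cannot be distinguished until that pair is tested. □

## 9. Conclusions

We have shown that the cost of repairing an inaccurate model is governed by the number of pairs that can be individually sensitive, up to a constant factor and a constant widening of the error bars. A sequence of linear programs finds the right tests in any discounted MDP. The constants have not been optimized, and we do not know whether an arbitrarily small widening suffices. Our tests also rely on resets. A comparable theorem for an agent that must travel to the pairs it tests remains open.
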